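# When the asymptotic regret rate for feedback graphs holds in finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with graph-based feedback. As the horizon $T$ grows, the optimal regret on an instance is $(2c^\star+o(1))\ln T$, where $c^\star$ is the value of a covering program. On some graphs, no algorithm comes close to this rate on all instances at moderate horizons. Marinov, Mohri and Zimmert (COLT 2022) asked which graphs allow the rate to be attained in finite time. We answer this question up to factors subpolynomial in the number $k$ of arms. One algorithm can have regret $k^{o(1)}(c^\star+1/\Delta_{\min})\ln T$ on all instances if and only if the graph contains no polynomially large *web* and no polynomially large packing of short *forks*. In particular, the rate is attainable on every forest. On two arms joined by many disjoint paths of a fixed length, it is attainable exactly when that length is two or four.

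## 1 Introduction

In a stochastic bandit problem, a learner repeatedly picks one of $k$ arms with unknown mean rewards. Her regret is the reward she loses relative to the best arm, and how small it can be depends on what she sees. In the graph-based feedback model of Mannor and Shamir [MS11], the arms are the nodes of a graph $G$, and pulling an arm also reveals the rewards of its neighbors.

The most informative guarantees in this model combine the graph with the gaps $\Delta(a)$ between the best mean and the others. Lykouris, Tardos and Wali [LTW20] proved such guarantees for UCB and Thompson Sampling, in terms of $\sum_a 1/\Delta(a)$ over an independent set. They also noted that deliberate exploration does better, already on a star. The limit of deliberate exploration is known asymptotically. If $c^\star$ is the least regret with which every suboptimal arm $a$ can be observed $1/\Delta(a)^2$ times, then the optimal regret for Gaussian rewards is $(2c^\star+o(1))\ln T$.

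The cheapest way to explore depends on the gaps, which the learner does not know. Marinov, Mohri and Zimmert [MMZ22a] showed that this can cost a factor polynomial in $k$, and they posed the following open problem [MMZ22b].

> *On which feedback graphs can the asymptotically optimal rate be attained in finite time?*

### 1.1 Our contribution

We characterize these graphs by two forbidden configurations. The *price* $\rho(G)$ is the least factor for which an algorithm can have regret at most $\rho(G)(c^\star+1/\Delta_{\min})\ln T$ on every instance.

**Our results.** In a *web*, many arms can be observed either slowly and cheaply or quickly and expensively. In a *fork*, an arm can be observed from two neighbors, and it takes a long time to learn which is cheaper. Section 3 shows that a large web, or a large packing of forks, forces a large price. Sections 4 and 5 prove our main result, that nothing else does. Together they determine which sequences of graphs have price $k^{o(1)}$ (Theorem 1). Our algorithm uses exhaustive search, so the result concerns regret and not running time.

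**Our techniques.** The lower bounds rest on a deadline. An unobserved arm might be the best one, so the learner cannot postpone observing it until she knows the cheapest way to do so.

For the upper bound, we show that all nearly optimal arms lie within a few steps of a small set of roots. Turán's theorem then turns the absence of webs and forks into small dominating sets. For a typical arm, this leaves two cases.

- Several neighbors could be cheap. Then a few pulls compare the competing neighbors of all such arms at once.
- Only one neighbor could be cheap. Then the learner pulls it without having verified it. The arms for which this gamble is costly have a short description, so an experts algorithm learns to skip them.

### 1.2 Related Work

Stochastic bandits with feedback graphs were first studied by Caron et al. [CKLB12]. Later gap-dependent bounds use dominating sets [BES14] or independent sets [CHK16, LTW20, Meh23], and they can exceed the asymptotic rate by a power of $k$. The constant $c^\star$ comes from the theory of Graves and Lai [GL97]. Wu et al. [WGS15] and Li et al. [LCWL20] match it up to constants as $T\to\infty$, with large additive terms. Wagenmaker and Foster [WF23] study such terms in general decision problems.

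The closest work is [MMZ22a]. It exhibits a graph on which a factor $\tilde\Omega(k^{1/8})$ is unavoidable, and shows that the rate is essentially attainable on star-like graphs. Its general upper bound involves a quantity $d^\star$, which rounds small gaps up to the current precision. Our upper bound does not follow from that one. Take a star with $s$ subdivided edges, with an optimal center, gaps $\varepsilon/\sqrt s$ in the middle and gaps $\varepsilon$ at the leaves. There $d^\star$ has order at least $s/\varepsilon$, while our regret is $s^{1/2+o(1)}\varepsilon^{-1}\ln T$.

We use arm elimination [EMM06], greedy set cover [Chv79], Hedge [FS97], Assouad's method, and a domination lemma familiar from adversarial feedback graphs [ACG+17]. The form of our condition, a subpolynomial bound at every fixed depth, follows the theory of nowhere dense graphs [NO11].

## 2 Model

**Multi-armed bandit with graph-based feedback.** The learner knows the horizon $T$ and an undirected graph $G$ on $k\ge2$ arms. The set $N(a)$ consists of $a$ and its neighbors, and $N(S)=\bigcup_{a\in S}N(a)$. We say that $S$ *dominates* $X$ if $X\subseteq N(S)$. For a function $x$ on arms, $x(S)=\sum_{a\in S}x(a)$.

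In round $t$ the learner pulls an arm $a^t$ and sees the rewards of all arms in $N(a^t)$. Rewards are independent Gaussians with variance one and means $\mu\in[0,1]^k$, and the best arm $a^\star$ is unique. The upper bound also holds for 1-subgaussian rewards that are correlated within a round.

**Regret.** Let $\Delta(a)=\mu(a^\star)-\mu(a)$, let $\Delta_{\min}$ be the least positive gap, and let $R_T(\mu)=\sum_t\mathbb E[\Delta(a^t)]$. Define
$$c^\star(\mu)=\min\Big\{\sum_a x(a)\Delta(a):\ x\ge0,\ x(N(a))\ge\Delta(a)^{-2}\text{ for all }a\ne a^\star\Big\},\qquad C(\mu)=c^\star(\mu)+\frac1{\Delta_{\min}}.$$
The second term is needed even on a complete graph, where $c^\star=0$. The price $\rho(G)$ is the infimum of all $\rho\ge1$ such that, for every $T\ge2$, some algorithm has $R_T(\mu)\le\rho\,C(\mu)\ln T$ for all $\mu$.

**Webs.** A *web* consists of a set $Z$ of roots, a set $J$ of hubs, and $m$ edges $u_iv_i$ such that:

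- $Z$ dominates every $u_i$ and no $v_i$;
- $J$ dominates every $v_i$;
- $N(v_i)$ contains no $u_j$ or $v_j$ with $j\neq i$.

Let $\omega(G)$ be the maximum of $1$ and all ratios $m/(|Z|+|J|)$.

**Forks.** A *walk* is a sequence of arms, each in $N(\cdot)$ of the previous one. For $v\notin N(Z)$, a *link* from $v$ to $Z$ is a walk that ends in $Z$, whose first arm lies in $N(v)$, and whose other arms do not. The first arm is its *head*.

A *fork* rooted in $Z$ consists of a *center* $v$ and two links from $v$ to $Z$ with distinct heads $u,u'$, where $u\notin N(Z)$. We call $u$ the *hidden head*. The *support* consists of $v$ and the arms of both links. The fork has *depth* at most $\ell$ if each link has at most $\ell$ arms. Two forks are *separated* if the support of each avoids the set $N(v)\cup N(u)$ of the other.

Let $\varphi_\ell(G)$ be the maximum of $1$ and all ratios $s/|Z|$, over families of $s$ pairwise separated forks of depth at most $\ell$ rooted in a common set $Z$.

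**Theorem 1.** *For every graph $G$ and all integers $\ell\ge2$ and $r\ge1$,*
$$\Omega\left(\frac{\omega(G)^{1/4}}{\log^2k}+\frac{\varphi_\ell(G)^{1/(3\cdot2^{\ell})}}{\ell\log k}\right)\ \le\ \rho(G)\ \le\ k^{2^{-r}}\big(\omega(G)\,\varphi_{4r+4}(G)\log_2 2k\big)^{O(r)},$$
*with absolute constants. Hence a sequence of graphs has price $k^{o(1)}$ if and only if $\omega=k^{o(1)}$ and $\varphi_\ell=k^{o(1)}$ for every fixed $\ell$.*

## 3 Warm-up: lower bounds via a hidden best arm

In this section $\varepsilon=k^{-4}$. We measure gaps in units of $\varepsilon$, pulls and observations in units of $\varepsilon^{-2}$, and regret and $C(\mu)$ in units of $1/\varepsilon$. All horizons are polynomial in $k$, so their logarithm is $O(\log k)$.

The best mean is $1/2$. Arms outside the configuration are *unused* and have mean $0$. They add $O(k\varepsilon)$ to $C(\mu)$. The algorithms considered below have regret at most $k^2$, so pulls of unused arms yield at most $2k^3\varepsilon=2/k$ observations in expectation.

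**Lemma 2.** *Let $v$ have gap $1$ in $\mu$, and let $\mu^v$ be obtained by raising its mean by $2$. If $T\ge1$ and $R_T(\mu^v)\le T/100$, then under $\mu$ the arm $v$ receives at least $1/400$ observations with probability at least $0.9$.*

*Proof.* Let $E$ be the event that it receives fewer. On $E$ the regret under $\mu^v$ is at least $T/2$, so $E$ has probability at most $0.02$ under $\mu^v$. The event depends on $v$ only through its first $1/400$ observations, whose KL divergence is at most $1/200$. By Pinsker's inequality, $E$ has probability at most $0.07$ under $\mu$. ∎

**Lemma 3.** $\rho(G)=\Omega(\omega(G)^{1/4}/\log^2k)$.

*Proof.* Take a web of ratio $\omega\ge2$ and delete the at most $|J|$ edges $u_iv_i$ that meet $J$. Cover the remaining $v_i$ greedily by hubs. For some $d$, the greedy steps that gain at least $d$ and fewer than $2d$ arms cover $m'=\Omega(m/\log k)$ of them. We use these $v_i$, their $u_i$, the at most $m'/d$ hubs of these steps, and $Z$.

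Each hub in $J$ sees fewer than $2d$ of the used $v_i$. Put $\lambda^4=m'/(2|Z|+2|J|)$, so that $d\ge\lambda^4$ and $|Z|\le m'/\lambda^4$. We may assume that $\lambda$ exceeds a large constant.

Make one root optimal. Give the other roots and the $u_i$ gap $\lambda^{-2}$, the $v_i$ gap $1$, and the hubs gap $d/\lambda$. Pulling each root $\lambda^4$ times, each $u_i$ once and each hub $(\lambda/d)^2$ times shows that $C(\mu)=O(m'/\lambda^2)$. Pulling each root and hub once shows that $C(\mu^{v_i})=O(m'/\lambda)$.

Let $T=m'/1000$, and suppose that $R_T\le c\lambda C$ on all instances, for a small constant $c$. By Lemma 2, the $v_i$ receive at least $0.9m'/400$ observations in expectation under $\mu$. Used arms other than hubs supply at most $T$ of these. So the hubs are pulled $\Omega(m'/d)$ times, and $R_T(\mu)=\Omega(m'/\lambda)$. This is a contradiction for small $c$. ∎

**Lemma 4.** $\rho(G)=\Omega\big(\varphi_\ell(G)^{1/(3\cdot 2^\ell)}/(\ell\log k)\big)$.

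*Proof.* Take $s=\varphi_\ell|Z|$ separated forks with centers $v_i$, hidden heads $u_i$ and other heads $u_i'$. Put $\delta=\varphi_\ell^{-2^{-\ell}}$ and $\lambda=\delta^{-1/3}$. Again we may assume that $\lambda$ is large.

We use $Z$ and the supports. The centers and heads are $3s$ distinct arms, and none is a root or a later arm of any link. Call the other used arms *inner*. The only used arms in $N(v_i)$ are $v_i,u_i,u_i'$, and every used arm sees at most one hidden head.

Let $g_j=\delta^{2^{\ell-j}-1}$, so that $g_j=\delta g_{j+1}^2$ and $g_{\ell-1}=\delta$. An inner arm at distance $j\le\ell-2$ from $Z$, within the inner arms, gets gap $g_j$, except that one root is optimal. Give $v_i$ gap $1$ and $u_i'$ gap $\lambda\delta$. Independently for each $i$, give $u_i$ gap $\lambda^2\delta=1/\lambda$ with probability $1/\lambda$, and gap $\delta$ otherwise.

Pull each root $g_0^{-2}$ times, and each inner arm at distance $j\ge1$ exactly $g_{j+1}^{-2}$ times. This observes all inner arms and heads often enough, at cost $O(\ell s\delta)$. Pulling the cheaper head of each fork once has expected cost at most $2s\delta$. Thus $\mathbb E\,C(\mu)=O(\ell s\delta)$. Also, $C(\mu)$ and $C(\mu^{v_i})$ are always $O(\ell s)$.

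Let $T=\lambda s$, and suppose that $R_T\le c\lambda C/\ell$ on all instances. Let $P_i^0$ and $P_i^1$ be the laws of the history given that $u_i$ has its small or its large gap. The hidden heads receive $O(T)$ observations in total. So for half of the indices $i$, the arm $u_i$ receives $O(\lambda)$ observations in expectation under $P_i^0$. For these $i$ we have $\mathrm{KL}(P_i^0,P_i^1)=O(1/\lambda)$, so the total variation distance is at most $0.1$.

By Lemma 2, with $P_i^0$-probability at least $0.8$, either $\{u_i',v_i\}$ or $u_i$ is pulled at least $1/1600$ times. If the first event has probability at least $0.4$, fork $i$ contributes expected regret $\Omega(\lambda\delta)$. Otherwise the second has $P_i^1$-probability at least $0.3$, and the contribution is $\Omega(\lambda^{-1}\cdot\lambda^2\delta)$. The total is $\Omega(s\lambda\delta)$, a contradiction for small $c$. ∎

## 4 Graphs without large webs and forks

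Fix $r$, and let $\ell=4r+4$ and $\theta=\omega\varphi_\ell\log_2 2k$. We write $x\lesssim y$ if $x\le\theta^{O(r)}y$. Let $\Lambda=\theta^{\kappa r}$, where the absolute constant $\kappa$ is chosen last. Hidden factors never depend on $\kappa$, so $\Lambda$ exceeds any fixed product of them.

**Phases.** The algorithm runs in phases $\varepsilon=1,1/2,\dots$. It keeps a set $A$ of *active* arms, which contains $a^\star$ and has gaps at most $\varepsilon$. A phase ends once every active mean has been estimated within $\varepsilon/16$. Arms whose estimate is more than $3\varepsilon/8$ below the largest are then deactivated. These have gaps above $\varepsilon/4$, and the others have gaps at most $\varepsilon/2$. When one arm remains, it is pulled forever.

Fix a phase and divide all means and gaps by $\varepsilon$. Give active arms *weight* $w(a)=1$, and give arms deactivated in phase $\varepsilon'$ weight $\varepsilon'/\varepsilon$. Then $\Delta(a)\le w(a)\le4\max(1,\Delta(a))$, and inactive arms have gaps above $1/2$. Let $\Gamma\le k$ be the least weight of a set dominating $A$. The learner knows $w$ and $\Gamma$.

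In the analysis we assign $a^\star$ the gap $\Delta_{\min}$. With $C=\varepsilon C(\mu)\ge1$, all gaps are then at least $1/C$. Moreover, some $x\ge0$ has $\sum_a x(a)\Delta(a)\le C$ and $x(N(a))\ge\Delta(a)^{-2}$ for all $a$. For $\eta\le1$, define the set of cheap arms and the *fee* of an arm by
$$F_\eta=\{a\in A:\Delta(a)\le\eta\},\qquad f_\eta(a)=\max(\Delta(a),\eta)/\eta^2 .$$
We will infer such gap bounds from data only when $F_\eta\ne\emptyset$, where the convention for $a^\star$ is harmless.

Greedy rounding of $\eta^2x$ gives a set $D_\eta$ that dominates $F_\eta$ and has $\Delta(D_\eta)\lesssim C\eta^2$. Put $R=2k^{2^{-r}}$ and $\bar C=RC$.

**Lemma 5 (few roots).** *For each $\eta\le1$ there is a set $Z_\eta$ with $f_\eta(Z_\eta)\lesssim\bar C$, and hence $|Z_\eta|\le w(Z_\eta)\lesssim\bar C\eta$, with the following property. Every arm of $F_\eta$ starts a walk of at most $r+1$ arms that ends in $Z_\eta$ and otherwise stays in $F_\eta$.*

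*Proof.* If $\bar C\eta\ge k$, take $Z_\eta=F_\eta$. Otherwise let $\eta_i=\eta R^{1-2^i}$, so that $\eta_{i+1}=\eta_i^2/(R\eta)$ and $\eta_r<1/C$. For each $i<r$, put into $Z_\eta$ the arms of $D_{\eta_i}$ with gap above $\eta_{i+1}$. Their total fee is at most $\Delta(D_{\eta_i})/(\eta\eta_{i+1})\lesssim RC$. Every arm of $F_{\eta_i}$ is dominated by $Z_\eta\cup F_{\eta_{i+1}}$, and $F_{\eta_r}$ is empty. ∎

The following standard fact is how the absence of obstructions enters the proof.

**Lemma 6.** *Consider $M$ objects and a relation "attacks" in which every object attacks itself. Suppose that any set whose members do not attack one another has size at most $m$. Then some $O(m\log 2M)$ objects attack all objects.*

*Proof.* By Turán's theorem, the underlying graph has average degree at least $M/m-1$. So some object attacks at least $M/(2m)$ objects. Remove these and repeat. ∎

**Lemma 7.** *Take any family of forks of depth at most $\ell$ rooted in $Z$, each with some arms of its support marked. There are sets $Z\subseteq H'\subseteq H$ with $|H|\lesssim|Z|$, where $H'\setminus Z$ consists of unmarked arms and $H\setminus H'$ of marked arms. Every fork has a marked arm in $N(H)$, or has its center or hidden head in $N(H')$.*

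*Proof.* Let $g$ attack $g'$ if the support of $g$ dominates a marked arm of $g'$, or an unmarked arm of $g$ dominates the center or hidden head of $g'$. Since $G$ is undirected, forks that do not attack one another are separated. Apply Lemma 6 with $m=\varphi_\ell|Z|$ and $M=(2k)^{O(\ell)}$, and collect the arms of the chosen forks. ∎

**Lemma 8.** *The set $A$ is dominated by $Z_1$ together with $\lesssim\Gamma+\bar C$ active arms.*

*Proof.* Let $X_i$ be the set of active arms that reach $Z_1$ in at most $i$ steps through active arms. Then $X_r=A$, and $Y_1=Z_1$ dominates $X_1$. Suppose that $Y_i$ dominates $X_i$. For each $v\in X_{i+1}\setminus N(Y_i)$, choose a neighbor $u(v)\in X_i$, and let $v$ attack the arms in $N(v)\cup N(u(v))$.

Arms that do not attack one another form a web with roots $Y_i$ and at most $\Gamma$ hubs. By Lemma 6, adding $O(\omega(|Y_i|+\Gamma)\log 2k)$ active arms to $Y_i$ gives a set $Y_{i+1}$ that dominates $X_{i+1}$. ∎

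**Lemma 9.** *For each $\eta\le 1$ there is a set $H$ with $w(H)\lesssim\bar C$ such that, for every $v\in A\setminus N(H)$, the set $N(v)\cap F_\eta$ is dominated by arms of total fee $f_\eta\lesssim\bar C$.*

*Proof.* We may assume that $F_\eta\neq\emptyset$, so $1/\eta\le C$. For $d\in F_\eta\setminus N(Z_\eta)$, let $P(d)$ be a shortest walk through $F_\eta$ that starts at $d$ and ends in $Z_\eta$. Say that $d$ *touches* $d'$ if $P(d)$ meets $N(d')$.

Suppose that $v\in A\setminus N(Z_\eta)$, and that two such arms $d,d'\in N(v)$ do not touch one another. Then $d$ is the center of a fork with hidden head $v$. One link is $v$ followed by $P(d')$, and the other is $P(d)$ without $d$. Mark $v$, and apply Lemma 7 to all such forks. Then $H'\subseteq F_\eta\cup Z_\eta$, so $f_\eta(H')\lesssim\bar C$ and $w(H)\lesssim\bar C$.

Now let $v\notin N(H)$. Of any two arms in $(N(v)\cap F_\eta)\setminus N(H')$, one touches the other. By Lemma 6, $O(\log 2k)$ of the walks $P(d)$ dominate them all. Add these walks to $H'$. ∎

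Suppose that each arm $v$ of a set $X$ has a link $P(v)$ to $Z$, with at most $2r+2$ arms and head $\pi(v)$. Call this system *tidy* if, whenever $\pi(v)\ne\pi(v')$, the arm $\pi(v)$ is not the last arm of $P(v')$ that lies in $N(v)$.

**Lemma 10 (no detours).** *Take a tidy system and any set $S$ of arms. There are sets $Z\subseteq H'\subseteq H\subseteq H'\cup X$ with $|H|\lesssim|Z|$, where each arm of $H'$ lies in $S\cup Z$ or on a link, with the following property. If $v,v'\in X\setminus N(H)$ have distinct heads, both outside $N(H')$, then:*

*(a) $\pi(v')\notin N(v)$;*

*(b) no walk of at most $2r+1$ arms of $S\setminus\{\pi(v)\}$ starts in $N(v)$ and ends in $N(v')$.*

*Proof.* Consider pairs with distinct heads and $\pi(v)\notin N(Z)$. If (a) fails, take the walk $P(v')$. If (b) fails and $v'\neq\pi(v)$, take the offending walk followed by $v'$ and $P(v')$. In either case, cut the walk so that it starts at its last arm in $N(v)$. By tidiness, this is a link from $v$ whose head is not $\pi(v)$.

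Together with $P(v)$, it forms a fork of depth at most $4r+4$ with hidden head $\pi(v)$. Mark $v$, and also $v'$ if it is in the support, and apply Lemma 7. This proves (a). By symmetry, (a) gives $v'\ne\pi(v)$, so (b) follows. ∎

**Lemma 11 (few heads suffice).** *Take a tidy system and a set $J$ that dominates $X$. There is a set $H$ of $\lesssim|Z|$ arms, each in $X\cup J\cup Z$ or on a link, such that $X\setminus N(H)$ is dominated by $\lesssim|Z|+|J|$ arms of $\pi(X)$.*

*Proof.* Apply Lemma 10 with $S=J$, obtaining $H_0'\subseteq H_0$, and delete $N(H_0)$ from $X$. Consider first the arms whose heads are outside $N(H_0')$. If two of them are dominated by the same arm of $J$, then (a) and (b) force them to have the same head. So at most $|J|$ heads occur.

Each remaining arm $v$ has a link of two arms to $H_0'$, with head $\pi(v)$. Suppose that two of them, $v$ and $v'$, are adjacent and $\pi(v')\notin N(v)$. Then $v$ is the center of a fork rooted in $H_0'$, with hidden head $v'$ and other head $\pi(v)$. Apply Lemma 7 without marks, obtaining $H_1$, and delete $N(H_1)$.

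Now let $v$ attack the arms in $N(\pi(v))$. Arms that do not attack one another are nonadjacent, so they form a web with roots $H_0'$ and hubs $J$. Lemma 6 completes the proof, with $H=H_0\cup H_1$. ∎

## 5 The algorithm

We show how to complete one phase.

**Probes.** A *level* is a power of two $\eta\le1$. To *probe* an arm $a$ at level $\eta$ is to pull it $\lceil L/(\varepsilon\eta)^2\rceil$ times, where $L$ is a large constant times $\ln(\Lambda kT)$. This *observes* each arm of $N(a)$ at level $\eta$, giving an estimate of its mean. A probe takes *time* $1/\eta^2$. Its *cost*, which is its regret in units of $O(L/\varepsilon)$, is $(\mu(a^\star)-\mu(a))/\eta^2$.

The learner keeps a *baseline* $b\le\mu(a^\star)$, whose error $e=\mu(a^\star)-b$ is at most $1$. The previous phase provides one, and initially $b=0$. The *charge* of a probe is $\max(b-\mu(a),0)/\eta^2$. Thus
$$\text{cost}\le\text{charge}+e\cdot\text{time}.\tag{1}$$

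We work on the event that every estimate at level $\eta$ has error at most $\eta/16$. We also assume that the martingales in Lemma 17 obey the bounds stated there. Each phase makes at most $\Lambda^{O(1)}k$ probes, so all of this holds in the first $T$ phases with probability at least $1-1/T$.

An arm observed at level $\eta$ *passes* that level if its first estimate there is at least $b-2\eta$. Arms of $F_\eta$ always pass, and a passing arm has $b-\mu(a)\le3\eta$. All active arms are deemed to pass level $1$.

### 5.1 Screening and the baseline

The routine $\mathrm{Screen}(\nu,\eta,\beta)$ takes a budget $\beta\ge1/\eta$ and a measure $\nu$, of mass at most one, on arms that passed level $2\eta$. All its probes are at level $\eta$.

1. Probe $O(\beta\eta\log 2k)$ arms in the support of $\nu$ that dominate every $a$ with $\nu(N(a))\ge1/(\beta\eta)$. Such arms exist by random sampling. For each arm $a$ observed, with estimate $\hat\mu(a)$, set $\hat f(a)=\max(b-\hat\mu(a),\eta)/\eta^2$.
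2. While some such $a$ has unobserved $\nu$-mass at least $\hat f(a)/\beta$ in $N(a)$, probe it.

**Lemma 12.** *Screen has charge $\lesssim\beta$ and time $\lesssim\beta/\eta$. Afterwards, the unobserved mass in $N(a)$ is at most $\hat f(a)/\beta$ if $\hat f(a)$ is defined, and at most $1/(\beta\eta)$ otherwise. In both cases it is at most $2f_\eta(a)/\beta$.*

*Proof.* Each probe in step 1 has charge $O(1/\eta)$. The values $\hat f(a)\ge1/\eta$ of the probes in step 2 sum to at most $\beta$. The other claims follow from the two steps and from $b\le\mu(a^\star)$. ∎

The phase begins by improving the baseline. By linear programming duality and greedy rounding, there is a distribution on $A$ that gives each $N(a)$ probability $\lesssim w(a)/\Gamma$. Draw $O(\log 2k)$ arms from it.

A *survey* of a sampled arm $v$, to level $\eta$ with budget $\beta$, starts with the set $N(v)\cap A$. At each level $\eta'=1/2,\dots,\eta$ it calls Screen $\lceil\log_2 2k\rceil$ times, with $\nu$ uniform on the members not yet observed at that level. It fails if any member remains unobserved. Otherwise it keeps the members that pass.

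For $\eta=1/2,1/4,\dots$, run all surveys with $\beta=1/\eta,2/\eta,4/\eta,\dots$ until more than half succeed. Then raise $b$ to the largest lower confidence bound seen so far. Stop altogether as soon as $\beta>\Gamma\eta$.

**Lemma 13.** *This procedure always has cost $\lesssim\Gamma$. With probability at least $1-1/k$, it has cost $\lesssim\Lambda\bar C$ and ends with $e\lesssim\Lambda\bar C/\Gamma$.*

*Proof.* The first claim follows from Lemma 12 and (1). It implies the second unless $\Lambda\bar C\le\Gamma/2$. In that case, let $\delta_0$ be the least level that is at least $\Lambda\bar C/\Gamma$.

Call $v$ *typical* if $N(v)$ meets $F_{\delta_0}$ and $v$ avoids the sets $N(H)$ of Lemma 9 at all levels $\eta\ge\delta_0$. The arms of $D_1$ with gap above $\delta_0$ have total weight $\lesssim C/\delta_0$. So a sample is atypical with probability $\lesssim1/\Lambda$. With probability at least $1-1/k$, three quarters of the samples are typical.

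We show by induction that $e\le2\eta$ when work on a level $\eta\ge\delta_0$ begins. Under this hypothesis, the arms that a survey handles at level $\eta'$ lie in $F_{\min(1,8\eta')}$. By Lemmas 9 and 12, for typical $v$ each call of Screen halves the unobserved set, once $\beta$ reaches a threshold $\lesssim\bar C$. This happens before $\beta$ exceeds $\Gamma\eta\ge\Lambda\bar C$. A successful majority contains a typical sample, so an arm of $F_{\delta_0}$ is observed at level $\eta$. Hence $e\le\delta_0+\eta/8$, which continues the induction.

The levels $\eta\ge\delta_0$ therefore cost $\lesssim\bar C$. On later levels $e\le2\delta_0$, the charge is $\lesssim\Gamma\delta_0$, and the time is $\lesssim\Gamma$. ∎

### 5.2 Observing the active arms

The baseline is now fixed. Let $U$ be the set of active arms not yet observed in this phase. For $B=1,2,4,\dots$, do the following until $U$ is empty. If $B>\Gamma/2$, probe a least-weight dominating set of $A$ at level $1$. Otherwise put $\gamma=\Lambda^2B$ and repeat these two steps $\lceil\Lambda\rceil$ times.

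1. While $U\neq\emptyset$ and some arm $a$ has $|N(a)\cap U|\ge w(a)|U|/\gamma$, probe it at level $1$ and update $U$. This has cost and time $\lesssim\gamma$.
2. If $U\ne\emptyset$, run a *trial* for each pair of powers of two $\delta\le\sigma$ with $B/\Gamma\le\delta\le1/2$ and $n=\lfloor B\delta^2/\sigma\rfloor\ge1$. Then update $U$.

During step 2 we call the arms of $U$ *targets*. *Mass* refers to the uniform distribution $y$ on them. Step 1 ensures that
$$y(N(H))\le w(H)/\gamma\quad\text{for every set }H.\tag{2}$$

A trial guesses that many targets have neighbors of gap at most $\delta$, attached to roots of gap at most $\sigma$. It first draws $n$ arms independently from $y$, which form a set $Z_0$.

An arm is *rejected* if $w(a)>4\max(1,\sigma)$, or once a probe of this trial at some level $\eta$ estimates it below $b-2\max(\sigma,\eta)$. Arms of gap at most $\sigma$ are never rejected. A link from a target to $Z_0$ is *live* if it has at most $2r+2$ arms, its head lies in $A\setminus N(Z_0)$, and none of its arms outside $Z_0$ is rejected. The trial has four stages.

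**Stage 1: race.** Go through the levels $\eta=1/2,\dots,\delta$. A *candidate* of a target is the head of one of its live links that has passed all earlier levels of the race. At each level, repeat the following $4r+4$ times.

- Consider all forks formed by two live links of a target still in the race, whose heads are candidates and whose hidden head is unobserved at level $\eta$.
- Call a link arm outside $Z_0$ *fresh* if it is unobserved at level $\eta$, and *trusted* if it is a head or is not fresh.
- Let $g$ attack $g'$ if the support of $g$ dominates the center of $g'$, or a trusted arm of $g$ dominates a fresh arm of $g'$.
- Choose forks that attack all forks, as in Lemma 6. Probe their trusted arms at level $\eta$, and drop all targets dominated by their supports.

After these repetitions, any target $v$ that has a candidate unobserved at level $\eta$ leaves the race. That candidate becomes its *parent* $\pi(v)$.

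**Stage 2: screening.** For $\eta=1/2,\dots,\delta$, call $\mathrm{Screen}(\nu,\eta,\Lambda B)$. Here $\nu$ gives each parent that has passed all earlier levels of this stage the mass of its targets. If such a parent is not observed in this call, its targets are *stuck at level $\eta$*.

At the end, let $X$ be the set of stuck targets $v$ that still have a live link with head $\pi(v)$. Fix a shortest such link for each. Links of equal length form a tidy system, since a violation of tidiness would give a shorter live link.

**Stage 3: certified arms.** Let $Q$ be the set of candidates and parents that passed level $\delta$. Probe at level $1$ the at most $\Lambda^2B/\delta$ arms of $Q$ that together dominate the most targets.

**Stage 4: gambling.** Let $y_p$ be the mass of the targets in $X$ with parent $p$. List the parents with $y_p\ge\delta/(\Lambda B)$. There are at most $M=\Lambda B/\delta$ of them.

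A *rule* names a link length and an arm $a$, and removes from $X$ some targets $v$ of that length. It removes either those with $v\in N(a)$, or those with $\pi(v)\in N(a)$ that are stuck at or above a named level. Each set of at most $\Lambda n$ rules defines an *expert*, namely the set of listed parents that retain a target. The logarithm of the number of experts is $\lesssim\Lambda n$.

Run Hedge on these experts, going once through the list. Probe $p$ at level $1$ if the experts containing $p$ have total probability $q_p\ge1/2$, and skip it otherwise. An expert that omits $p$ loses $\gamma y_p$. An expert that contains $p$ loses $b-\hat\mu(p)$ if $p$ is probed, and $0$ otherwise. Abort if the sum of $b-\hat\mu(p)$ over the probes exceeds $\gamma$.

### 5.3 Analysis of a trial

**Lemma 14.** *The race has charge $\lesssim B$ and time $\lesssim B/\delta$, and it drops mass $\lesssim1/\Lambda$. A target that receives a parent has no other candidate at that moment.*

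*Proof.* We claim that forks $g,g'$ that do not attack one another are separated. The support of $g$ does not dominate the center of $g'$. Suppose that an arm $a$ of this support dominates the hidden head $u$ of $g'$, which is both fresh and trusted. Then $a\notin Z_0$, because the links are live. If $a$ is trusted, $g$ attacks $g'$. If $a$ is fresh or is the center of $g$, then $g'$ attacks $g$. This proves the claim.

So each repetition chooses $\lesssim n$ forks. Each probe has charge $O(\sigma/\delta^2)$ and time at most $1/\delta^2$. The supports have weight $\lesssim n\max(1,\sigma)\le B$, so (2) bounds the dropped mass.

Within a level the family of forks only shrinks, and every fork that stays in it loses a fresh arm in each repetition. The family is therefore empty at the end, which gives the last claim. ∎

**Lemma 15.** *Let $B\ge\Lambda^2\bar C$. For some pair $(\delta,\sigma)$, with probability at least $1/2$ over $Z_0$, there is a set $U^\star$ of targets of mass $\Omega(1/\log^2 2k)$ such that:*

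*(a) $U^\star$ is dominated by a set $J^\star$ of $\lesssim B/\delta$ active arms;*

*(b) each target in $U^\star$ has a link, with head in $F_\delta$, that stays live throughout the trial.*

*Proof.* Let $\delta_1$ be the least level that is at least $B/\Gamma$. Classify each target by the gap of an arm of $D_1$ that dominates it. By (2), gaps above $1/2$ account for mass $\lesssim1/\Lambda$.

For $\delta_1<\delta\le1/2$, the class with gaps in $(\delta/2,\delta]$ is dominated by $\lesssim C/\delta$ active arms. For the class with gaps at most $\delta_1$, Lemma 8 gives $\lesssim\Gamma\le2B/\delta_1$ active arms, once we delete $N(Z_1)$. Keep the heaviest of these $O(\log 2k)$ classes, let $\delta$ be its level, and delete $N(Z_\delta)$. These deletions have mass $\lesssim1/\Lambda$.

By Lemma 5, each remaining target $v$ has a link $P(v)$ through $F_\delta$ to a root $z(v)\in Z_\delta$, with at most $r+1$ arms. Classify again by the power of two $\sigma$ with $\max(\Delta(z(v)),\delta)\in(\sigma/2,\sigma]$, and keep the heaviest of the $O(\log 2k)$ classes. The fee bound in Lemma 5 shows that this class uses at most $n/\Lambda$ roots. In particular, $n\ge1$.

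If $Z_0$ contains a kept target $t$ with $z(t)=z(v)$, follow $P(v)$, then $P(t)$ backwards, and end at $t$. All arms before $t$ have gap at most $\sigma$. This gives a permanently live link, except in three cases.

- No such $t$ exists. A root whose targets have mass $x$ contributes expected mass $x(1-x)^n\le1/n$, so the total is at most $1/\Lambda$.
- The target $v$ is dominated by $Z_0$ or by one of the links $P(t)$ with $t\in Z_0$. These arms have weight $\lesssim B$, so (2) applies.
- The head of $P(v)$ lies in $N(Z_0)$. By (2), this has probability at most $n/\gamma$.

The expected mass lost is $\lesssim1/\Lambda$, and Markov's inequality completes the proof. ∎

Call a trial *favorable* if $B\ge\Lambda^2\bar C$, $e\le\delta$, and the conclusion of Lemma 15 holds. The next lemma shows that one expert avoids the costly gambles.

**Lemma 16.** *In a favorable trial there is an expert $E^\star$ with $\Delta(E^\star)\lesssim\Lambda B$, such that the listed parents outside $E^\star$ have total mass $\lesssim1/\Lambda$. Moreover, the targets in $X\cap U^\star$ with unlisted parents have mass $\lesssim1/\Lambda$.*

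*Proof.* There are at most $2r+2$ link lengths and we treat each separately. So assume that the system on $X$ is tidy.

*First removal.* For each level $\eta\in[\delta,1/2]$, apply Lemma 10 with $S=F_\eta\cup Z_\eta$, obtaining sets $H_\eta'\subseteq H_\eta$ of size $\lesssim n$. Remove the targets in $N(H_\eta)$. Also remove those stuck at a level at least $\eta$ whose parents lie in $N(H'_\eta)$.

Since $w(H_\eta)\lesssim B$, the first kind has mass $\lesssim1/\Lambda$. For the second kind we use Lemma 12. Arms of $Z_0$ dominate no parent. Other link arms are not rejected, so each accounts for mass $\lesssim\sigma/(\delta^2\Lambda B)\le1/(\Lambda n)$. The same bound holds for arms of $F_\eta$. The arms of $Z_\eta$ together account for $\lesssim\bar C/(\Lambda B)$. The total is again $\lesssim1/\Lambda$.

Let $X_1$ be what remains. Every target in $X$ is stuck at a level at least $\delta$. So by Lemma 10(a) with $\eta=\delta$, the only arm of $\pi(X_1)$ that dominates $v\in X_1$ is $\pi(v)$.

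*Second removal.* Let $J_1$ consist of the arms of $D_1$ with gap above $1/2$. For levels $\delta<\eta\le1/2$, let $J_\eta$ consist of those with gap in $(\eta/2,\eta]$. Then $w(J_\eta)\lesssim C/\eta$. For each set $J$ among these and $J^\star$, apply Lemma 11 to $X_1\cap N(J)$ and remove $N(H)$. This removes mass $\lesssim1/\Lambda$. By the previous paragraph, the surviving targets in $N(J)$ have $\lesssim n+|J|$ distinct parents.

We have used $\lesssim n$ rules, so they define an expert $E^\star$, and it omits mass $\lesssim1/\Lambda$. The surviving targets in $U^\star$ have $\lesssim B/\delta$ parents. Each unlisted parent has mass below $\delta/(\Lambda B)$, which proves the last claim.

*Cost of $E^\star$.* For a level $\eta\in[\delta,1/2]$, call a surviving target $v$ *$\eta$-bad* if $N(v)$ meets $F_\eta$ and $\Delta(\pi(v))>4\eta$. Its parent cannot pass level $\eta$. So $v$ is stuck at a level at least $\eta$, and $\pi(v)\notin N(H_\eta')$.

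Lemma 5 gives a walk from $N(v)$ through $F_\eta$ to some $z\in Z_\eta$. Suppose that two $\eta$-bad targets with distinct parents reach the same $z$. One of them, say $v$, has $\pi(v)\ne z$. Joining the two walks then contradicts Lemma 10(b). So the $\eta$-bad targets have at most $|Z_\eta|\lesssim\bar C$ parents, each of gap at most $1$.

Every other surviving target is dominated by $F_\delta$ or by some $J_\eta$. In the first case its parent has gap at most $4\delta$, and the listed parents of this kind contribute at most $4\delta M=4\Lambda B$. In the second case its parent has gap at most $4\eta$, and there are $\lesssim n+C/\eta$ such parents. Summing over the levels completes the proof. ∎

**Lemma 17.** *Every trial has cost $\lesssim\Lambda^2(B+e\Gamma)$. A favorable trial observes targets of mass $\Omega(1/\log^2 2k)$.*

*Proof.* In Stage 4, the error of each $\hat\mu(p)$ is conditionally subgaussian with variance proxy at most $1/L$. Consider the sums of these errors over the probes, with coefficients $1$, $q_p$ or (in a favorable trial) $\mathbf 1\{p\in E^\star\}$. They are martingales. Each stays within $\sqrt M\le\Lambda B$ of zero, except with probability $2\exp(-L/2)$. The cost bound now follows from the abort rule, Lemmas 12 and 14, (1), and $B/\delta\le\Gamma$.

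Consider a favorable trial and a target in $U^\star$ that is not dropped. The head of its permanently live link passes every level at which it is observed. By Lemma 14, this head either finishes the race or becomes the parent. In the latter case it either passes Stage 2 or the target is stuck. So the target lies in $N(Q)\cup X$.

Suppose that a third of $U^\star$ lies in $N(Q)$. Let $W$ be the set of arms probed at level $\delta$ in this trial. It dominates $Q$, and the bounds on charge and time give $w(W)\lesssim\Lambda B$. The targets in $(U^\star\cap N(Q))\setminus N(W)$ have links of two arms to $W$ with heads in $Q$, and such a system is tidy. Apply Lemma 11 with $J^\star$. Apart from mass $\lesssim1/\Lambda$, these targets are dominated by $\lesssim\Lambda B/\delta$ arms of $Q$. So Stage 3 succeeds.

Otherwise a third of $U^\star$ lies in $X$. By Lemma 16, the listed parents then have mass $\Omega(1/\log^2 2k)$. All losses lie in $[-2,2]$, since $y_p\le1/\gamma$ by (2). With such losses and $m$ experts, Hedge has regret $O(\sqrt{M\log m})$ on every prefix of $M$ rounds [FS97]. Here this is $\lesssim\sqrt{M\Lambda n}\le\Lambda B$.

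We have $q_p\ge1/2$ on probed parents and $1-q_p\ge1/2$ on skipped ones. Comparing with $E^\star$ gives, on every prefix,
$$\sum_{p\text{ probed}}\big(\mu(a^\star)-\mu(p)\big)+\gamma\sum_{p\text{ skipped}}y_p\ \lesssim\ \Delta(E^\star)+\frac\gamma\Lambda+eM+\Lambda B\ \lesssim\ \Lambda B .$$
Since $\gamma=\Lambda^2B$, the stage does not abort, and it skips mass $\lesssim1/\Lambda$. So Stage 4 succeeds. ∎

*Proof of Theorem 1.* The lower bounds are Lemmas 3 and 4.

For the upper bound, fix a phase. Since $e\le1$, its cost is always $\lesssim\Lambda^3\Gamma\le\Lambda^3k$. Suppose that the conclusion of Lemma 13 holds, and consider the first $B\ge\Lambda^2\bar C$, if it is reached. If $B>\Gamma/2$, the phase ends at once.

Otherwise $e\le B/\Gamma\le\delta$, so each repetition contains a favorable trial with conditional probability at least $1/2$. By Lemma 17, $O(\log^3 2k)$ favorable trials empty $U$. So the phase ends with this $B$, except with probability $1/k$. In that event its cost is $\lesssim\Lambda^5\bar C$. Hence its expected cost is $\lesssim\Lambda^5\min(\bar C,k)$.

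In the original units, phase $\varepsilon$ has expected regret $\lesssim\Lambda^5L\min(R\,C(\mu),k/\varepsilon)$, and it occurs only if $\varepsilon\ge\Delta_{\min}$. Over the phases with $\varepsilon\ge k\Delta_{\min}$, the terms $k/\varepsilon$ sum to at most $2/\Delta_{\min}$. There are $O(\log 2k)$ other phases. The failure of concentration contributes at most $1$. Thus $R_T(\mu)\le\theta^{O(r)}k^{2^{-r}}C(\mu)\ln T$.

The characterization follows by taking $r$ to be an arbitrarily large constant. ∎

**Corollary 18.**

*(a) Every forest has price $(\log k)^{O(\log\log k)}$.*

*(b) Fix $q\ge2$, and join two arms by $s$ internally disjoint paths of $q$ edges. As $s\to\infty$, the price is $s^{o(1)}$ if $q\in\{2,4\}$ and $s^{\Omega(1)}$ otherwise.*

*(c) For each small $a>0$, it is NP-hard to distinguish graphs of price at most $k^a$ from graphs of price at least $k^{1/4-a}$.*

The proof is in Appendix A.

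## 6 Conclusion

Webs and forks are the only obstructions to attaining the asymptotic rate in finite time within a subpolynomial factor. Two questions remain open.

- Theorem 1 decides whether the price is subpolynomial, but the exponents in its two bounds differ. It does not determine the price up to constant or logarithmic factors.
- Stage 4 runs Hedge over exponentially many experts. Corollary 18(c) shows that estimating the price is hard. It does not rule out an efficient algorithm that performs well whenever the price is small.

## A Supplementary material from Section 5

*Proof of Corollary 18.* (a) At most $|J|$ edges $u_iv_i$ of a web meet $J$. The others extend to internally disjoint paths between arms of $Z\cup J$. A forest has fewer than $|Z|+|J|$ such paths, so $\omega\le2$.

Next, delete the centers of a family of separated forks. Each center joins two components that contain roots. A forest has no cycles, so there are fewer than $|Z|$ centers, and $\var\!\!\phi_\ell=1$ for every $\ell$. Apply Theorem 1 with $r=\lceil\log_2\log_2 2k\rceil$.

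(b) Write each path as $z=p_0,\dots,p_q=h$, and call $z$ and $h$ the poles. For $q=3$, the edges $p_1p_2$ form a web with root $z$ and hub $h$. For $q\ge5$, the centers $p_3$ with hidden heads $p_2$ give $s$ separated forks of depth at most $q$, rooted in $\{z,h\}$.

Now let $q\in\{2,4\}$. In a web, discard the $O(|Z|+|J|)$ edges that contain a pole or lie on a path with an internal arm in $Z\cup J$. Both ends of any remaining edge would be internal and adjacent to a pole, which is impossible. So $\omega=O(1)$.

Among separated forks, discard the $O(|Z|)$ whose center is a pole or lies on a path with an internal root. Each remaining fork has a pole that lies both in its support and in $N(v)\cup N(u)$. By separation, at most two forks remain. So $\varphi_\ell=O(1)$, and Theorem 1 applies.

(c) Given a graph $F$ with independence number $\alpha$, attach a private new neighbor to each vertex. Join these new arms and one further arm $z$ into a clique, and add an arm $h$ adjacent to all of $F$. The resulting graph has $\omega\ge\alpha/2$, with root $z$ and hub $h$. It also has $\omega,\varphi_\ell\le\alpha+2$, since the arms $v_i$ of a web and the centers of separated forks are independent.

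For every $a'>0$, it is NP-hard to distinguish $\alpha\le|F|^{a'}$ from $\alpha\ge|F|^{1-a'}$ [Zuc07]. Apply Theorem 1, choosing first $r$ large and then $a'$ small. ∎
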